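\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{observation}{Observation}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\ins}{ins}
\DeclareMathOperator{\opt}{opt}

\begin{document}

\title{The Price of Strategyproofness\\ in Democratic Forking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A community that may split over a decision needs a procedure whose outcome is stable and which gives nobody a reason to bluff. In the forking model of Abramowitz et al.\ these demands are incompatible. We determine how much stability a randomized rule must give up to be exactly strategyproof. We measure instability by the number of agents, out of $n$, who must be held in place to prevent every profitable group deviation.
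With two alternatives, every strategyproof rule has expected instability $\Omega(n)$ on some profile. With any fixed number $m\ge3$ of alternatives, there is a strategyproof rule with expected instability $O(\opt+n^{2/3})$ on every profile. Here $\opt$ is the least instability of an assignment that leaves at least $n^{2/3}$ agents outside its largest community. The order $n^{2/3}$ is optimal, and the restriction on the benchmark cannot be dropped. In particular, adding a third alternative that everybody ranks last reduces the instability of two-alternative problems from linear to $O(n^{2/3})$.
\end{abstract}

\section{Introduction}

Members of a voluntary community care about the decision it takes and about how many of their peers stay. The users of a cryptocurrency, for instance, may prefer a worse protocol with a large following to a better one with a small following. Such preferences invite bluffing. A faction that would in fact accept either protocol can announce that it will leave, hoping that the others will give in.

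Abramowitz, Elkind, Grossi, Shapiro and Talmon~\cite{forking} model this as a social choice problem. Agents rank pairs consisting of an alternative and a community size, and a rule divides the agents among the alternatives. The rule should be \emph{stable}, so that no group wants to move, and \emph{strategyproof}. For two alternatives they show that a stable assignment always exists, but that no stable rule is strategyproof on the full domain. Their positive result on incentives is confined to profiles with a unique stable assignment. For three alternatives they show that a stable assignment need not exist.

A designer cannot choose the members' preferences, and several stable assignments arise as soon as the members value staying together. We therefore keep the full domain and exact strategyproofness, and ask how close to stability a rule can come. A large population does not by itself help. The rule may have to choose between two stable assignments that treat every agent differently, and any agent consulted about this choice has a stake in it.

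The answer depends on the number of alternatives. With two, some constant fraction of the agents may have to be held in place. With three or more, a vanishing fraction suffices whenever there is a nearly stable assignment that is not almost unanimous. The reason is that, with two alternatives, the size of an agent's own community determines the size of the other. With three it does not, and a rule can use an agent's report to choose the sizes while cancelling the effect of this choice on her own prospects.

\subsubsection*{Related Work}
The closest work is~\cite{forking}. Our results also connect group formation with mechanism design for large populations.

\subsubsection*{Group formation}
Konishi, Le Breton and Weber~\cite{klw} study equilibrium existence when agents benefit from larger groups. Mass\'o and Nicol\`o~\cite{masso} obtain efficient and stable outcomes for related preferences through subgame perfect implementation. Obstacles to strategyproofness under size-dependent preferences appear in public good provision~\cite{jackson} and in group activity selection~\cite{darmann}. Fish, Gonczarowski and Hart~\cite{menus} find a similar conflict for stable menus of public goods. We know of no earlier forking rule that is strategyproof on the full domain and has a sublinear stability guarantee.

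\subsubsection*{Large populations}
Approximate incentive compatibility is available in many large markets and games~\cite{azevedo,kearns}. Nissim, Smorodinsky and Tennenholtz~\cite{nissim} obtain exact truthfulness by mixing a differentially private mechanism with one that punishes lies. This requires a gap in cardinal utilities, which our ordinal model does not provide. Our rule uses four known ideas: learning from a random sample~\cite{goldberg}, the exponential mechanism~\cite{mcsherry}, serial dictatorship~\cite{rsd}, and comparing a computation with its counterpart without one agent, as in cross checking~\cite{ha}. The new step is the exact cancellation of each agent's influence, in a model that has neither money nor a way to exclude an agent.

\subsubsection*{Outline and Contributions}
Section~\ref{sec:model} gives the model, and Section~\ref{sec:stability} develops our measure of instability. Section~\ref{sec:sp} defines strategyproofness and treats two alternatives. Section~\ref{sec:three} contains the main results, and Section~\ref{sec:conclusions} lists open questions. We prove the following.
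\begin{itemize}
\item For every fixed $m\ge3$, a randomized strategyproof rule has expected instability $O(\opt+n^{2/3})$ on every profile (Theorem~\ref{thm:upper}). The benchmark $\opt$ ranges over assignments with at least $n^{2/3}$ agents outside the largest community.
\item For every fixed $m\ge3$, every strategyproof rule has expected instability $\Omega(n^{2/3})$ on some profile with $\opt=0$ (Theorem~\ref{thm:lower}). If the benchmark also admits unanimous assignments, the lower bound becomes $\Omega(n)$ (Proposition~\ref{prop:unanimous}).
\item For $m=2$, every strategyproof rule has expected instability $\Omega(n)$ on some profile. If a lie may gain up to $\varepsilon\le1/16$, the optimal worst-case expected instability is $\Theta(\min\{n,1/\varepsilon\})$ (Theorems~\ref{thm:twolower} and~\ref{thm:twoupper}).
\end{itemize}

\section{Formal Model}\label{sec:model}

\subsubsection*{Setting}
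We use the model of~\cite{forking}. There are $n$ agents and a set $\A$ of $m\ge2$ alternatives. It contains $A$ and $B$, and also $C$ if $m\ge3$. Throughout, $m$ is fixed, and constants in asymptotic notation may depend on it.

\subsubsection*{Agent Preferences}
A \emph{pair} $(S,k)$, with $S\in\A$ and $1\le k\le n$, stands for membership in a community of size $k$ that adopts $S$. Agent $i$ has a strict order $\succ_i$ over the pairs. The order is \emph{monotonic}: $(S,k)\succ_i(S,l)$ whenever $k>l$. A \emph{profile} $V$ lists the $n$ orders, and all monotonic orders are allowed.

Let $S_{\ge k}$ be the block of pairs $(S,l)$ with $l\ge k$, and define $S_{>k}$ likewise. We specify an order by listing blocks from best to worst. A pair belongs to the first block that contains it, and unlisted pairs come last. Within a block, and among the unlisted pairs, larger sizes come first, with ties broken by a fixed order on $\A$. Every such order is monotonic. An agent is \emph{loyal} to $S$ if her order begins with $S_{\ge1}$.

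\subsubsection*{Assignments}
An \emph{assignment} $f$ maps agents to alternatives. We write $n_S$ for the size of community $S$, so each member of $S$ \emph{receives} the pair $(S,n_S)$. A \emph{rule} maps each profile to a probability distribution over assignments. It is \emph{anonymous} if renaming the agents in the profile renames them in the same way in the distribution.

\section{Stability}\label{sec:stability}

A \emph{profitable deviation} from $f$ is an assignment $f'\ne f$ in which every agent who changes community receives a pair that she strictly prefers. An assignment without a profitable deviation is \emph{stable}.

\begin{definition}[Instability]
The \emph{instability} $\ins(f,V)$ is the least size of a set $X$ of agents such that every profitable deviation from $f$ moves some member of $X$. We call the members of $X$ \emph{frozen} and the other agents \emph{free}.
\end{definition}

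Equivalently, $\ins(f,V)$ is the least number of orders that must be changed to make $f$ stable. Indeed, the frozen agents can be made loyal to their communities, and conversely the agents with changed orders can be frozen.

\begin{example}
If all agents are loyal, the instability is the number of agents in a wrong community. If all agents have the order $A_{\ge n}\succ B_{\ge1}$, then placing everybody in $B$ has instability $1$, since the only profitable deviation moves everybody.
\end{example}

The following is immediate from monotonicity.

\begin{observation}\label{obs:enter}
If $\ell\ge1$ agents enter community $T$ in a profitable deviation, then each of them prefers $(T,n_T+\ell)$ to her old pair.
\end{observation}

\subsection{Size Vectors}

A \emph{size vector} is a vector $x$ of nonnegative integers, indexed by $\A$, with sum $n$. An agent's \emph{favorite pair} in $x$ is her best pair $(S,x_S)$ with $x_S>0$, and we call this $S$ her \emph{favorite}. Let $a_{T,k}(x)$ count the agents who weakly prefer $(T,k)$ to their favorite pair in $x$. The \emph{defect} of $x$ is
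\[
\delta(x)=\max_{(T,k)}\bigl(a_{T,k}(x)-k\bigr).
\]
Taking $k=x_T$ shows that at most $x_T+\delta(x)$ agents have favorite $T$. Summing over the $T$ with $x_T>0$ gives $\delta(x)\ge0$.

\begin{lemma}\label{lem:defect}
Let $f$ be an assignment and $x$ a size vector.
\begin{enumerate}
\item[(a)] If $f$ has size vector $x$, then $\delta(x)\le\ins(f,V)$.
\item[(b)] If all but at most $w$ agents receive in $f$ their favorite pair in $x$, then $\ins(f,V)\le w+m(w+\delta(x)+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Freeze a smallest set $X$. If $k<x_T$, then $a_{T,k}(x)=0$, so let $k\ge x_T$. The free agents outside $T$ who are counted by $a_{T,k}(x)$ strictly prefer $(T,k)$ to their pairs. There are at most $k-x_T$ of them, as otherwise they would profit from moving to $T$ together. Hence $a_{T,k}(x)\le x_T+|X|+(k-x_T)$.

(b) Freeze the exceptional agents. For each $T$, sort the unexceptional agents outside $T$ by the least $k$ for which they prefer $(T,k)$ to their pair, taking $k=\infty$ if there is none. Freeze the first $w+\delta(x)+1$ of them, or all of them if there are fewer.

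Suppose that the free agents have a profitable deviation in which $\ell\ge1$ agents enter $T$, and put $k=n_T+\ell$. By Observation~\ref{obs:enter}, $a_{T,k}(x)$ counts the entrants. It also counts the $w+\delta(x)+1$ agents frozen for $T$ and at least $n_T-w$ members of $T$. Thus $a_{T,k}(x)>k+\delta(x)$, a contradiction.
\qed\end{proof}

\subsection{Filling the Seats}

Given $x$, we think of community $T$ as having $x_T$ seats. In \emph{serial choice}, agents take turns, and each takes a vacant seat whose pair $(T,x_T)$ she ranks highest.

\begin{lemma}\label{lem:serial}
Suppose that, for every $T$, the number of choosing agents with favorite $T$ exceeds the number of initially vacant seats in $T$ by at most $t\ge0$. Then at most $2^mt$ of these agents miss their favorite under serial choice.
\end{lemma}

\begin{proof}
List the communities that run out of seats as $T_1,T_2,\dots$, in the order in which they do so. Let $M_l$ count the agents who miss their favorite $T_l$. An agent who takes a seat in $T_l$ either has favorite $T_l$ or has missed an earlier community on the list. So $M_l\le t+\sum_{l'<l}M_{l'}$, which gives $M_l\le2^{l-1}t$.
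\qed\end{proof}

\section{Strategyproofness}\label{sec:sp}

An \emph{upper set} of an order consists of its $k$ best pairs, for some $k$. A \emph{lower set} is the complement of an upper set.

\begin{definition}[Strategyproofness]
A rule is \emph{$\varepsilon$-strategyproof} if, at every profile, no agent can misreport so as to raise by more than $\varepsilon$ the probability that her pair lies in a given upper set of her true order. It is \emph{strategyproof} if this holds with $\varepsilon=0$.
\end{definition}

For $\varepsilon=0$ this is Gibbard's notion~\cite{gibbard}: the truth maximizes expected utility for every utility function consistent with the agent's order, whatever the others report. Applying the definition in both directions gives the following.

\begin{observation}\label{obs:contour}
Let an agent change her report under an $\varepsilon$-strategyproof rule. If $U$ is an upper set of both reports, or a lower set of both, then the probability that her pair lies in $U$ changes by at most $\varepsilon$.
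\end{observation}

We first show that two alternatives leave no room for a good strategyproof rule. The construction is a many-agent version of the two-agent example in~\cite{forking}.

\begin{theorem}\label{thm:twolower}
Let $m=2$, $n\ge4$ and $0\le\varepsilon\le1/16$. Put $t=\lfloor\min\{n/4,1/(16\varepsilon)\}\rfloor$, where $1/0=\infty$. Every $\varepsilon$-strategyproof rule has expected instability at least $t/4$ on some profile.
\end{theorem}

\begin{proof}
Let $D$ be the largest expected instability of the rule, and let $\theta=n-t$. In profile $V$, let $\lfloor n/2\rfloor$ agents have the order
\[
A_{\ge\theta}\succ B_{\ge\theta}\succ A_{\ge1}\succ B_{\ge1},
\]
and let the others have the same order with $A$ and $B$ exchanged. Obtain $V'$ by making $2t$ agents of the first kind loyal to $A$.

In $V'$, every assignment with instability less than $t$ has $n_A\ge\theta$. To see this, note that more than $t$ loyal agents are free and hence in $A$, so $n_B<\theta$. If also $n_A<\theta$, the free members of $B$ could move together and raise the size of $A$ above $\theta$, and each of them would gain. Markov's inequality now gives $\Pr[n_A\ge\theta]\ge1-D/t$ at $V'$.

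For any agent, the event $n_A\ge\theta$ says that her pair lies in $A_{\ge\theta}$ or in $\{(B,k):k\le t\}$. For each of the $2t$ changed agents, the first is an upper set of both her orders and the second is a lower set of both. By Observation~\ref{obs:contour}, $\Pr[n_A\ge\theta]\ge1-D/t-4t\varepsilon$ at $V$. The same bound holds for the disjoint event $n_B\ge\theta$. Thus $D/t\ge1/2-4t\varepsilon\ge1/4$.
\qed\end{proof}

The bound is tight up to a constant factor.

\begin{theorem}\label{thm:twoupper}
Let $m=2$ and let $0\le s\le n$ be an integer. There is a $\frac{2}{s+1}$-strategyproof rule that always returns an assignment of instability at most $s$.
\end{theorem}

\begin{proof}
We first recast the existence result of~\cite{forking} in a monotone form. For $0\le y<x\le n$, let $N(x,y)$ count the agents who prefer $(A,x)$ to $(B,n-y)$. This count is nondecreasing in both arguments. Let $x$ be the largest number in $\{0,\dots,n\}$ with
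\begin{equation}\label{eq:down}
N(x,y)>y\quad\text{for all }0\le y<x.
\end{equation}
Then $N(x',x)<x'$ for all $x'>x$, since otherwise $x'$ would also satisfy~\eqref{eq:down}. If $x\in\{0,n\}$, use the unanimous assignment with $n_A=x$. Otherwise, place in $A$ the agents counted by $N(x,x-1)$. There are exactly $x$ of them, because $x\le N(x,x-1)\le N(x+1,x)\le x$.

If $\ell\ge1$ agents profitably enter $A$, then $N(x+\ell,x)\ge x+\ell$. If they profitably enter $B$, then $N(x,x-\ell)\le x-\ell$. Both are impossible, so the assignment is stable. Note that increasing $N$ pointwise cannot decrease $x$.

The rule picks $s$ agents at random and draws $t$ uniformly from $\{0,\dots,s\}$. It treats $t$ of these agents as loyal to $A$ and the other $s-t$ as loyal to $B$, and returns the assignment above. The instability is at most $s$.

Fix the $s$ agents, whose reports are ignored, and consider another agent. Let $x_t$ be the size of $A$ when she is truthful, and $x'_t$ the size under a given lie. Raising $t$ by one raises every value of $N$ by one, whereas her lie changes each value by at most one. Hence $x_t$ is nondecreasing in $t$, and $x_{t-1}\le x'_t\le x_{t+1}$ for $0<t<s$.

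Any upper set of her order has the form $A_{\ge a}\cup B_{\ge b}$ with $1\le a,b\le n+1$. By stability, her truthful pair misses this set exactly when $n-b<x_t<a$. These values of $t$ form an interval. Except at its two endpoints, we also have $n-b<x'_t<a$, so the lie misses the set too. She therefore gains at most $2/(s+1)$.
\qed\end{proof}

\section{Forking with More than Two Alternatives}\label{sec:three}

Now let $m\ge3$. Since stable assignments need not exist, we compare a rule with a benchmark. Put $r=\lceil n^{2/3}\rceil$ and
\[
\opt(V)=\min\{\ins(f,V):\text{every community of $f$ has at most $n-r$ members}\}.
\]

\begin{theorem}\label{thm:upper}
For every fixed $m\ge3$ there is an anonymous, strategyproof randomized rule whose expected instability is $O(\opt(V)+n^{2/3})$ on every profile $V$. It uses a number of arithmetic operations and random draws that is polynomial in $n$.
\end{theorem}

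\begin{corollary}\label{cor:domains}
For fixed $m\ge3$, this rule has expected instability $O(n^{2/3})$ in each of the following cases:
\begin{enumerate}
\item[(a)] $V$ has a stable assignment with at least $r$ agents outside its largest community;
\item[(b)] some profile obtained from $V$ by making $r$ agents loyal to $A$ and $r$ others loyal to $B$ has a stable assignment;
\item[(c)] every agent ranks all pairs of $A$ and $B$ above all other pairs.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a) we have $\opt(V)=0$, and in case (b) we have $\opt(V)\le2r$. For $n\ge2r$, case (c) reduces to (b): use the loyal orders $A_{\ge1}\succ B_{\ge1}$ and $B_{\ge1}\succ A_{\ge1}$, and take a stable assignment for the two alternatives.
\qed\end{proof}

These cases restrict only the stability guarantee. The rule is strategyproof at all profiles and against all misreports.

\subsection{A Strategyproof Rule}

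We may assume that $n$ is large in terms of $m$, since for bounded $n$ a constant rule suffices.

A random \emph{jury} will determine the distribution of the size vector. Each juror affects this distribution slightly, and the rule cancels the effect on her own pair in three steps. In \emph{ordinary rounds}, the probability that depends on her report is collected on the largest community. In \emph{bridge rounds}, it is passed on to one of a few standard pairs. In \emph{hub rounds}, the probabilities of these pairs are topped up to values that she cannot affect. A bridge or hub round must contain two communities of prescribed sizes, and the third alternative takes the remaining agents.

\subsubsection*{Parameters}
Set
\[
g=\lceil n^{1/12}\rceil,\qquad j=gr,\qquad \lambda=n^{-1/3},\qquad \mu=\frac{n}{jr},\qquad \eta=16mg\mu.
\]
The jury has $j=\Theta(n^{3/4})$ members. We have $\mu\le n^{-5/12}\le\lambda$ and $\eta\le16mn^{-1/3}$. For large $n$ we also have $g\ge2$, $j\le n/m$, $4\mu\le1$, $8\lambda g\le1$ and $\eta\le1$.

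\subsubsection*{Classes}
Let $\X$ be the set of size vectors whose entries are all at most $n-r$. For $x\in\X$, let $S$ index a largest entry, with ties broken in a fixed way. Put $h=r$ if $x_S>n-j$, and $h=j$ otherwise. The \emph{class} of $x$ is $c=(S,h)$. There are $2m$ classes, all nonempty, and always
\begin{equation}\label{eq:room}
j\le x_S\le n-h.
\end{equation}
For each class $c=(S,h)$ fix an alternative $T_c\in\{B,C\}\setminus\{S\}$, and put $\tau_c=8\lambda j/h\le1$. We use two further kinds of size vector.
\begin{itemize}
\item The \emph{bridge} of $x\in c$ has $x_S$ seats in $S$ and $h$ seats in $T_c$. Its remaining seats are in a fixed third alternative.
\item The \emph{hub} of $c$ has $\lfloor n/2\rfloor$ seats in $A$ and $h$ seats in $T_c$. Its remaining seats are in the other member of $\{B,C\}$.
\end{itemize}

\subsubsection*{Weights}
Given a jury $J$, let $a^J_{T,k}(x)$ be the count $a_{T,k}(x)$ restricted to $J$. Define
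\[
\Delta(x)=\max_{(T,k)}\Bigl(a^J_{T,k}(x)-\frac{jk}{n}\Bigr),\qquad \Delta_c=\min_{x\in c}\Delta(x).
\]
We draw a class, and then a vector in that class, with exponential weights:
\[
q(c)=\frac{\exp(-\mu\Delta_c)}{\sum_{c'}\exp(-\mu\Delta_{c'})},\qquad
p(x)=q(c)\,\frac{\exp(-\lambda\Delta(x))}{\sum_{y\in c}\exp(-\lambda\Delta(y))}\quad(x\in c).
\]
For a juror $i$, let $p^{-i}$ and $q^{-i}$ be the same distributions computed with her report replaced by a fixed default order. The numbers
\[
p_i(x)=\exp(-4\lambda)\,p^{-i}(x),\qquad q_i(c)=\exp(2\mu)\,q^{-i}(c)
\]
do not depend on her report.

Changing one report changes each $\Delta(x)$ and each $\Delta_c$ by at most one. It therefore changes $q(c)$ by a factor of at most $\exp(2\mu)$, and $p(x)$ by a factor of at most $\exp(2\mu+2\lambda)\le\exp(4\lambda)$. Writing $e_i(x)=1-p_i(x)/p(x)$, we obtain
\begin{equation}\label{eq:small}
0\le e_i(x)\le8\lambda,\qquad 0\le q_i(c)-q(c)\le\exp(4\mu)-1\le8\mu.
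\end{equation}

The rule is Algorithm~\ref{alg:rule}. By~\eqref{eq:small} and $j/h\le g$, all probabilities in it lie in $[0,1]$. By~\eqref{eq:room} and $j\le\lfloor n/2\rfloor$, no community receives more jurors than it has seats. The rule is anonymous, and it uses polynomially many operations because $|\X|\le(n+1)^m$.

\begin{algorithm}[t]
\caption{Jury Rule}\label{alg:rule}
\begin{algorithmic}
\STATE Order the agents uniformly at random; the first $j$ form the jury
\IF{a coin of bias $\eta$ shows heads}
  \STATE \emph{Hub round.} Draw a class $c=(S,h)$ uniformly and use the seats of its hub
  \STATE Place all jurors in $A$ and select $h$ of them uniformly at random
  \STATE Move each selected $i$ to $T_c$ with probability $(1-\eta)\frac{2m}{\eta}\frac{j}{h}\bigl(q_i(c)-q(c)\bigr)$
\ELSE
  \STATE Draw $x$ from $p$, and let $c=(S,h)$ be its class
  \IF{a coin of bias $\tau_c$ shows heads}
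    \STATE \emph{Bridge round.} Use the seats of the bridge of $x$
    \STATE Place all jurors in $S$ and select $h$ of them uniformly at random
    \STATE Move each selected $i$ to $T_c$ with probability $e_i(x)/(8\lambda)$
  \ELSE
    \STATE \emph{Ordinary round.} Use the seats of $x$
    \STATE Seat all jurors by serial choice
    \STATE Then overrule each juror $i$ with probability $e_i(x)$, placing her in $S$
  \ENDIF
\ENDIF
\STATE Fill the vacant seats with the other agents by serial choice
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sp}
Algorithm~\ref{alg:rule} is strategyproof.
\end{lemma}

\begin{proof}
Fix the order of the agents and the reports of all agents other than $i$. If $i$ is not a juror, her report affects neither the sizes nor the seats vacant at her turn. The truth then gives her the best available pair.

Let $i$ be a juror. Condition on the event that $x\in c=(S,h)$ is drawn, which has probability $(1-\eta)p(x)$, and write $e=e_i(x)$. She keeps a seat of her own choice with probability $(1-\tau_c)(1-e)$. She is moved to $T_c$ with probability
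\[
\tau_c\cdot\frac hj\cdot\frac{e}{8\lambda}=e.
\]
She is placed in $S$ by the rule with the remaining probability $\tau_c(1-e)$. Since $p(x)(1-e)=p_i(x)$, her lottery consists of the following parts.
\begin{enumerate}
\item For each $x\in c$, with probability $(1-\eta)(1-\tau_c)p_i(x)$ she receives her choice among the seats of $x$ left by the earlier jurors. This set of seats does not depend on her report, because all jurors choose before anyone is overruled.
\item For each $x\in c=(S,h)$, with probability $(1-\eta)\tau_cp_i(x)$ she is given $(S,x_S)$.
\item For each $c=(S,h)$, the bridge and hub rounds of $c$ together move her to $(T_c,h)$ with probability
\begin{align*}
&(1-\eta)\sum_{x\in c}\bigl(p(x)-p_i(x)\bigr)+(1-\eta)\bigl(q_i(c)-q(c)\bigr)\\
&\qquad=(1-\eta)\Bigl(q_i(c)-\sum_{x\in c}p_i(x)\Bigr).
\end{align*}
\item With all remaining probability she stays in $A$ in a hub round and receives $(A,\lfloor n/2\rfloor)$.
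\end{enumerate}
None of the probabilities in parts 1--3 depends on her report, so neither does the one in part 4. Her report affects her lottery only through her choices in part 1, and there the truth is optimal.
\qed\end{proof}

\begin{lemma}\label{lem:quality}
Algorithm~\ref{alg:rule} has expected instability $O(\opt(V)+r)$.
\end{lemma}

\begin{proof}
Call the jury \emph{accurate} if $|a^J_{T,k}(x)-\frac jn a_{T,k}(x)|\le1/\mu$ for all $x\in\X$ and all pairs $(T,k)$. Hoeffding's inequality for sampling without replacement~\cite{hoeffding} says that a count in a sample of size $j$ differs from its mean by more than $t$ with probability at most $2\exp(-2t^2/j)$. Here $1/(\mu^2j)=jr^2/n^2\ge n^{1/12}$, and there are at most $mn(n+1)^m$ counts. For large $n$ the jury is thus inaccurate with probability at most $1/n$, which adds at most $1$ to the expected instability.

Fix an accurate jury, so that $|\Delta(x)-\frac jn\delta(x)|\le1/\mu$ on $\X$. By Lemma~\ref{lem:defect}(a), some $x^*\in\X$ has $\delta(x^*)\le\opt(V)$.

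A distribution on $M$ points with weights proportional to $\exp(-\gamma F)$ has entropy at least $\gamma(\E F-\min F)$ and at most $\ln M$. Hence $\E F\le\min F+(\ln M)/\gamma$. Applying this to both stages of $p$ gives
\[
\E_p\Delta(x)\le\Delta(x^*)+\frac{\ln(2m)}{\mu}+\frac{m\ln(n+1)}{\lambda}=\Delta(x^*)+O(1/\mu).
\]
Since $n/(j\mu)=r$, it follows that
\begin{equation}\label{eq:defect}
\E_p\delta(x)\le\opt(V)+O(r).
\end{equation}

Consider an ordinary round in which $z$ jurors are overruled. By Lemma~\ref{lem:serial}, at most $2^m\delta(x)+z$ jurors end up outside their favorite. For each $T$, the non-jurors with favorite $T$ then outnumber its vacant seats by at most $\delta(x)+2^m\delta(x)+z$. A second use of Lemma~\ref{lem:serial}, followed by Lemma~\ref{lem:defect}(b), bounds the instability by $O(\delta(x)+z+1)$. By~\eqref{eq:small}, $\E z\le8\lambda j=O(r)$. So by~\eqref{eq:defect}, ordinary rounds contribute $O(\opt(V)+r)$.

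Consider a bridge round with $h=r$. Community $S$ has size $x_S>n-j$, and at most $j+m\delta(x)$ agents have a favorite other than $S$ in $x$. Hence all but $2j+m\delta(x)$ agents receive their favorite pair in $x$. By Lemma~\ref{lem:defect}(b) the instability is $O(j+\delta(x))$. Given $x$, such a round has probability $8\lambda g$, and $\lambda gj=O(\sqrt n)$. These rounds therefore also contribute $O(\opt(V)+r)$.

Bridge rounds with $h=j$ and hub rounds have total probability at most $8\lambda+\eta=O(n^{-1/3})$. Instability never exceeds $n$, so they contribute $O(r)$.
\qed\end{proof}

Lemmas~\ref{lem:sp} and~\ref{lem:quality} prove Theorem~\ref{thm:upper}.

\subsection{Optimality}

The hub rounds are costly because a community with few seats can carry little probability for each agent. We now show that every rule faces this bottleneck.

\begin{theorem}\label{thm:lower}
For every fixed $m\ge3$, every strategyproof rule has expected instability $\Omega(n^{2/3})$ on some profile $V$ with $\opt(V)=0$.
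\end{theorem}

We construct a short sequence of profiles. At its start the rule must usually place almost everybody in $A$, and at its end it must usually not do so.

Let $u=2r$ and $\theta=n-2u$. Call a pair or a community \emph{small} if its size is at most $2u$. Write $A^+=B$, $B^+=C$ and $C^+=A$. Profile $V_0$ contains the following agents.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{Group}&\text{Number}&\text{Order}\\ \hline
\text{locals of }T\ne B&\ell_T&A_{\ge\theta}\succ T_{>2u}\\
\text{locals of }B&\ell_B&A_{\ge\theta}\succ B_{\ge1}\\
\text{leaders}&u&B_{\ge1}\succ A_{\ge\theta}\\
\text{followers}&u&B_{\ge2u}\succ C_{\ge1}\\
\text{joiners}&2u&C_{\ge5u/2}\succ A_{\ge\theta}\\
Z_T,\ T\in\{A,B,C\}&u\text{ each}&A_{\ge\theta}\succ(T^+)_{\ge\beta_{T^+}+3u/2}\succ T_{\ge1}
\end{array}
\]
The numbers $\ell_T$, for $T\in\A$, divide $n-7u$ as evenly as possible. We set $\beta_A=\ell_A$, $\beta_B=\ell_B+2u$ and $\beta_C=\ell_C+2u$. The groups $Z_T$ are a scaled version of the cyclic three-agent example in~\cite{forking}.

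Obtain $V_1,\dots,V_{3u}$ by changing one agent at a time. In each of the first $2u$ steps, a local of $A$ becomes a local of $C$. In each of the last $u$ steps, a leader becomes a local of $B$. The numbers $\beta_T$ stay fixed. We take $n$ so large that $4u\le n/(4m)$ and every alternative has at least $n/(2m)$ locals in every $V_t$.

\begin{lemma}\label{lem:exists}
We have $\opt(V_t)=0$ for all $0\le t\le3u$.
\end{lemma}

\begin{proof}
For $t\le2u$, put the leaders and followers in $B$ and the other $\theta$ agents in $A$. Only joiners prefer a pair of another alternative to their own, and they are too few to bring $C$ to size $5u/2$. So the assignment is stable.

For $t>2u$, put all locals in their own communities and the leaders and followers in $B$. Put $Z_A$ in $A$, and put the joiners, $Z_B$ and $Z_C$ in $C$. Then
\[
n_A=\beta_A-u,\qquad n_B=\beta_B,\qquad n_C=\beta_C+4u.
\]
Leaders, followers and joiners never gain by moving. They number at least $3u$, so no profitable deviation brings $A$ to size $\theta$. Hence the locals and $Z_B$ do not move either. The members of $Z_A$ can gain only in $B$, which they can bring to size at most $\beta_B+u$. The members of $Z_C$ can gain only in $A$, which they can bring to size at most $\beta_A$. Neither size is enough, so the assignment is stable.

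Both assignments leave at least $r$ agents outside their largest community.
\qed\end{proof}

\begin{lemma}\label{lem:regimes}
Let $f$ be an assignment.
\begin{enumerate}
\item[(a)] If $n_A<\theta$ and some community is small, then $\ins(f,V_t)\ge n/(4m)$ for all $t$.
\item[(b)] If $n_A<\theta$, then $\ins(f,V_0)\ge u/2$.
\item[(c)] If $n_A\ge\theta$, then $\ins(f,V_{3u})\ge u/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each part, suppose that a frozen set $X$ smaller than the stated bound prevents all profitable deviations.

(a) Each alternative $T$ has more than $n/(4m)\ge4u$ free locals. They are all in $T$, since otherwise those outside would profit from entering $T$ together. So every community has more than $4u$ members, a contradiction.

(b) As in (a), all free locals are in their own communities, and all communities have more than $4u$ members. The free leaders and followers are therefore in $B$, and the free joiners are in $C$. Call $T\in\{A,B,C\}$ \emph{full} if $n_T\ge\beta_T+3u/2$. No free agent gains by moving alone, so the free members of $Z_T$ are in $T^+$ if $T^+$ is full, and in $T$ otherwise.

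If $T^+$ is full, then $T$ has no free member of $Z_T$. Hence $n_T\le\beta_T+u+|X|$, and $T$ is not full. Suppose that neither $T$ nor $T^+$ is full, and let $S^+=T$. The free members of $Z_S$ are in $S$. By entering $T$ they bring it to size at least $\beta_T+2u-|X|$, which is profitable. We conclude that exactly one of $T$ and $T^+$ is full for each $T$. This is impossible on a cycle of length three.

(c) There are no leaders, and at most $2u$ agents are outside $A$. Every free agent other than a follower is in $A$, since she would otherwise move there alone. Thus $n_B\le u+|X|<2u$, and the free followers are in $C$. By entering $C$, the free joiners bring it to size at least $3u-|X|>5u/2$. This is profitable, a contradiction.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $D$ be the largest expected instability of the rule over the profiles with $\opt=0$. Renaming the agents uniformly at random before applying the rule preserves strategyproofness and this bound. So we may assume that the rule is anonymous.

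Let $\varphi_t$ be the probability that $n_A\ge\theta$ at $V_t$. Lemmas~\ref{lem:exists} and~\ref{lem:regimes} and Markov's inequality give
\begin{equation}\label{eq:ends}
\varphi_0\ge1-2D/u,\qquad\varphi_{3u}\le2D/u.
\end{equation}
Let $W$ consist of $A_{\ge\theta}$ and all small pairs. Consider the agent $i$ who changes between $V_t$ and $V_{t+1}$, and let $P$ and $P'$ be the distributions of her pair at these two profiles. When $n_A\ge\theta$, every agent's pair lies in $W$. Hence $\varphi_t\le P(W)$.

We claim that $P(W)\le P'(W)$. In the first $2u$ steps, $A_{\ge\theta}$ is an upper set of both her orders, and the small pairs form a lower set of both. Observation~\ref{obs:contour} then gives equality. In the last $u$ steps, $U=A_{\ge\theta}\cup B_{\ge1}$ is an upper set of both orders, and the set $L$ of small pairs outside $B_{\ge1}$ is a lower set of both. So $P$ and $P'$ agree on $U$ and on $L$. Moreover, $P(B_{>2u})\ge P'(B_{>2u})$, because $B_{>2u}$ is an upper set for a leader. The claim follows from $W=(U\setminus B_{>2u})\cup L$.

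It remains to bound $P'(W)$. If $n_A<\theta$ and her pair lies in $W$, then she is in a small community. By Lemma~\ref{lem:regimes}(a), the event that $n_A<\theta$ and some community is small has probability at most $4mD/n$. Small communities hold at most $2um$ agents in total. At $V_{t+1}$ agent $i$ is a local, so at least $n/(2m)$ agents share her order. By anonymity,
\[
\varphi_t\le P'(W)\le\varphi_{t+1}+\frac{4mD}{n}\cdot\frac{2um}{n/(2m)}=\varphi_{t+1}+\frac{16m^3uD}{n^2}.
\]
Summing over the $3u$ steps and using~\eqref{eq:ends}, we get
\[
1\le D\Bigl(\frac4u+\frac{48m^3u^2}{n^2}\Bigr).
\]
Since $u=\Theta(n^{2/3})$, this gives $D=\Omega(n^{2/3})$.
\qed\end{proof}

\subsection{Unanimous Assignments}

Finally, we show that the benchmark in Theorem~\ref{thm:upper} cannot be replaced by the least instability over all assignments.

\begin{proposition}\label{prop:unanimous}
Let $m\ge3$ and let $n$ be sufficiently large. Every strategyproof rule has expected instability at least $n/14$ on some profile that has a stable assignment.
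\end{proposition}

\begin{proof}
Divide the agents as evenly as possible into groups $Z_A,Z_B,Z_C$. The \emph{base order} of $Z_T$ is $(T^+)_{\ge n/2}\succ T_{\ge1}$. Divide each group as evenly as possible between two camps $H_A$ and $H_B$. In profile $V$, members of $H_A$ rank $(A,n)$ first and $(B,n)$ second, and members of $H_B$ do the reverse. All other pairs follow in the base order. Obtain $V'$ by returning $(B,n)$ to its base position, below $(A,n)$, for the members of $H_A$.

At $V'$, placing everybody in $A$ is stable. We claim that every other assignment has instability at least $n/7$. If everybody is in $B$, then each member of $H_A\cap Z_C$ gains by moving alone to $C$, which proves the claim in this case.

Otherwise nobody receives $(A,n)$ or $(B,n)$. Suppose that fewer than $n/7$ frozen agents suffice, and call a community full if its size is at least $n/2$. The free members of $Z_T$ are in $T^+$ if it is full, and in $T$ otherwise. If $T^+$ is full, then $n_T\le n/3+1+n/7<n/2$. If neither $T$ nor $T^+$ is full, then the free members of the preceding group can profitably bring $T$ to size at least $2n/3-2-n/7\ge n/2$. As in Lemma~\ref{lem:regimes}(b), this is a contradiction.

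Let $D$ be the largest expected instability over profiles with a stable assignment. By the claim, $\Pr[n_A=n]\ge1-7D/n$ at $V'$. The members of $H_A$ rank $(A,n)$ first in both profiles, so by Observation~\ref{obs:contour} the same bound holds at $V$. The same argument, with $H_B\cap Z_B$ as the agents who would leave a unanimous $A$, gives $\Pr[n_B=n]\ge1-7D/n$ at $V$. The two events are disjoint, so $D\ge n/14$.
\qed\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

With two alternatives, stable assignments always exist, yet strategyproof rules have linear expected instability in the worst case. With any fixed larger number of alternatives, the worst-case expected instability of the best strategyproof rule is $\Theta(n^{2/3})$ on profiles that have a stable assignment with at least $n^{2/3}$ agents outside its largest community. A community that faces a binary decision can obtain the $O(n^{2/3})$ guarantee by adding an option that nobody wants.

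Several questions remain open.
(1) Our guarantee holds in expectation, and with small probability the rule returns a poor assignment. What can deterministic rules, or lotteries over deterministic strategyproof rules, achieve?
(2) Some agents may receive a pair that they like less than being alone with their best alternative. Can this be avoided?
(3) How does the optimal instability depend on $m$ when $m$ grows with $n$?
(4) How much stability is compatible with resistance to misreports by groups?

\begin{thebibliography}{99}

\bibitem{rsd}
A.~Abdulkadiro\u{g}lu and T.~S\"onmez.
Random serial dictatorship and the core from random endowments in house allocation problems.
\emph{Econometrica}, 66(3):689--701, 1998.

\bibitem{forking}
B.~Abramowitz, E.~Elkind, D.~Grossi, E.~Shapiro, and N.~Talmon.
Democratic forking: Choosing sides with social choice.
arXiv preprint, March 2021.

\bibitem{azevedo}
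E.~M. Azevedo and E.~Budish.
Strategy-proofness in the large.
\emph{Review of Economic Studies}, 86(1):81--116, 2019.

\bibitem{darmann}
A.~Darmann.
Manipulability in a group activity selection problem.
\emph{Social Choice and Welfare}, 52:527--557, 2019.

\bibitem{menus}
S.~Fish, Y.~A. Gonczarowski, and S.~Hart.
Stable menus of public goods: A matching problem.
arXiv:2402.11370, 2024.

\bibitem{gibbard}
A.~Gibbard.
Manipulation of schemes that mix voting with chance.
\emph{Econometrica}, 45(3):665--681, 1977.

\bibitem{goldberg}
A.~V. Goldberg, J.~D. Hartline, A.~R. Karlin, M.~Saks, and A.~Wright.
Competitive auctions.
\emph{Games and Economic Behavior}, 55(2):242--269, 2006.

\bibitem{ha}
B.~Q. Ha and J.~D. Hartline.
Mechanism design via consensus estimates, cross checking, and profit extraction.
\emph{ACM Transactions on Economics and Computation}, 1(2), 2013.

\bibitem{hoeffding}
W.~Hoeffding.
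Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{jackson}
M.~O. Jackson and A.~Nicol\`o.
The strategy-proof provision of public goods under congestion and crowding preferences.
\emph{Journal of Economic Theory}, 115(2):278--308, 2004.

\bibitem{kearns}
M.~Kearns, M.~M. Pai, A.~Roth, and J.~Ullman.
Mechanism design in large games: Incentives and privacy.
In \emph{Proceedings of ITCS '14}, 2014.

\bibitem{klw}
H.~Konishi, M.~Le~Breton, and S.~Weber.
Pure strategy Nash equilibrium in a group formation game with positive externalities.
\emph{Games and Economic Behavior}, 21:161--182, 1997.

\bibitem{masso}
J.~Mass\'o and A.~Nicol\`o.
Efficient and stable collective choices under gregarious preferences.
\emph{Games and Economic Behavior}, 64(2):591--611, 2008.

\bibitem{mcsherry}
F.~McSherry and K.~Talwar.
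Mechanism design via differential privacy.
In \emph{Proceedings of FOCS '07}, pages 94--103, 2007.

\bibitem{nissim}
K.~Nissim, R.~Smorodinsky, and M.~Tennenholtz.
Approximately optimal mechanism design via differential privacy.
In \emph{Proceedings of ITCS '12}, 2012.

\end{thebibliography}

\end{document}
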